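# Cumulative Cost of Instantaneous Pitch–Yaw Allocation after Time-to-Go Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether splitting a scalar guidance command between pitch and yaw, by minimizing a weighted $\ell$-norm at every instant, saves effort over a trajectory. We study the phase after time-to-go consensus, with constant weights and without uncertainty or saturation. For $1<\ell\le2$, almost every trajectory turns toward a direction in which the command is most expensive to produce. For small lead angles and $1<\ell<\infty$, penalizing a channel more heavily strictly increases its total use, provided both channels are initially needed. For small lead angles, the unweighted Euclidean allocation also beats the instantaneous optimum in the latter's own $k$-th power cost, from all but finitely many initial directions, exactly when $k-(2k-1)/N\le\min\{\ell,\ell/(\ell-1)\}$. Here $N$ is the navigation constant and the norm is not a multiple of the Euclidean norm. For non-rolling axes, we give explicit ranges of lead angles and show that the worst-case loss grows as the power $(2k-1)/N$ of the weight ratio.

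## I. Introduction

Cooperative guidance of constant-speed vehicles is commonly designed around one scalar per vehicle, its time-to-go. In three dimensions, two lateral accelerations are available to regulate this scalar, so the design must end with an allocation step [1]–[3].

Sinha and Kumar [1] study time-to-go consensus over switched graphs and allocate the command by minimizing a weighted $\ell$-norm at each instant. The weights are meant to set the relative effort of the channels, and $\ell=1$ is associated with low total expenditure. Their simulations nevertheless favor $\ell=2$. The allocation moves a state that the time-to-go does not see, and the effect of this state on later costs is not analyzed there.

Instantaneous norm minimization is standard in control allocation [4], and the choice of norm is usually discussed statically [5]. It is equivalent to optimal control for quadratic input costs when the redundant inputs do not affect the state [6]. For weakly redundant linear systems, the equivalence generally needs a noncausal allocator [7]. Local torque minimization in manipulators can behave badly over long motions [8]. Recently, Franchi and Bazzana [9] showed that keeping a multirotor aligned with a cheapest direction of a homogeneous allocation cost minimizes the integrated cost. There the attitude is chosen freely, whereas here the allocation itself steers the direction.

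Thus, it is known that instantaneous minimization can be suboptimal. We prove that it can systematically reverse the designer's preference, and we determine when and by how much. We know of no earlier result of this kind. For the post-consensus phase of [1], we show that

- the cost per unit command tends to its largest possible value, for $1<\ell\le2$ and almost every initial state (Theorem 1);
- for small lead angles, the weights act backwards when $1<\ell<\infty$ (Theorem 2), and for non-rolling axes the $\ell_1$ rule is the worst allocation whose channels never oppose each other (Theorem 3);
- for small lead angles, a sharp threshold decides whether ignoring the norm always beats minimizing it (Theorem 4); and
- for non-rolling axes, the loss grows as an exact power of the weight ratio, while the Euclidean allocation is within a factor of optimal that does not depend on the norm (Theorem 5).

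Section II states the problem, and Section III contains the results and proofs. Section IV gives analytical examples, and Section V concludes.

## II. Background and Problem Formulation

Consider one vehicle of the group, with constant speed $V$, at range $r$ from a stationary target. Let $\theta_L,\psi_L$ be its line-of-sight (LOS) angles and $\theta,\psi$ its lead angles. The kinematics used in [1] are

$$
\begin{aligned}
\dot r&=-V\cos\theta\cos\psi,\qquad \dot\theta_L=-\frac{V\sin\theta}{r},\qquad \dot\psi_L=-\frac{V\cos\theta\sin\psi}{r\cos\theta_L},\\
\dot\theta&=\frac{a_z}{V}-\dot\psi_L\sin\theta_L\sin\psi-\dot\theta_L\cos\psi,\\
\dot\psi&=\frac{a_y}{V\cos\theta}+\dot\psi_L(\tan\theta\cos\psi\sin\theta_L-\cos\theta_L)-\dot\theta_L\tan\theta\sin\psi,
\end{aligned}\tag{1}
$$

where $a=(a_y,a_z)$ contains the yaw and pitch accelerations. The effective lead angle satisfies $\cos\sigma=\cos\theta\cos\psi$. With $N>2$ and $K=4N-2$, the time-to-go $t_{\rm go}=(r/V)(1+\sin^2\sigma/K)$ obeys [1]

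$$
\dot t_{\rm go}=-\cos\sigma\Big(1-\frac{\sin^2\sigma}{K}\Big)+\frac{2\cos\sigma}{KV^2}\,x^\top a. \tag{2}
$$

Here $x=(y,z)=r(\sin\psi,\ \sin\theta\cos\psi)$ is minus the target's relative position, resolved along the yaw and pitch axes.

We call the axes of (1) the *LOS axes*. They roll about the velocity as the geometry changes. We also consider *non-rolling axes*, whose angular velocity has no component along the velocity [10]. With $x$ resolved along those axes, (2) is unchanged.

**Assumption 1.** From a time $t_0$ on, consensus holds and there is no uncertainty or saturation, so that the command of [1] reduces to $\dot t_{\rm go}=-1$. Also, $\sigma_0=\sigma(t_0)\in(0,\pi/2)$. For the LOS axes, $|\theta|,|\psi|<\pi/2$ and $|\theta_L|+\sigma_0/(N-1)<\pi/2$ at $t_0$.

The last condition keeps (1) away from its coordinate singularity. Assumption 1 is in force throughout, and $T_f=t_0+t_{\rm go}(t_0)$.

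For $1\le\ell\le\infty$, $1/\ell+1/q=1$, and constant weights $c_y,c_z>0$, the allocation norm and its dual are

$$
\|a\|=\|(a_y/c_y,\ a_z/c_z)\|_\ell,\qquad \|x\|_*=\|(c_yy,\ c_zz)\|_q .
$$

Put $c=c_y/c_z$, so that a larger $c$ penalizes pitch more, and put $m=\min\{\ell,q\}$. The norm is *anisotropic* if $(\ell,c)\ne(2,1)$. We write $|\cdot|$ for the Euclidean norm.

**Definition 1.** An *allocation* is a locally integrable input on $[t_0,T_f)$ that yields $\dot t_{\rm go}=-1$. It is *instantaneous* if it minimizes $\|a\|$ under this constraint at almost every time, and *Euclidean* if it minimizes $|a|$. It is *non-opposing* if $ya_y\le0$ and $za_z\le0$, so that neither channel cancels the other in (2).

For $k\ge1$, define the cumulative cost and the channel efforts

$$
\mathcal C_k=\int_{t_0}^{T_f}\|a\|^k\,dt,\qquad \mathcal F_y=\int_{t_0}^{T_f}|a_y|\,dt,\qquad \mathcal F_z=\int_{t_0}^{T_f}|a_z|\,dt.
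$$

We write $\mathcal C_k^{\rm I}$ and $\mathcal C_k^{\rm E}$ for the costs of the instantaneous and Euclidean allocations. Both start from the same state, and both are measured in $\|\cdot\|$.

**Problem.** Determine whether $\mathcal C_k^{\rm I}\le\mathcal C_k^{\rm E}$, and whether penalizing a channel reduces its effort.

We use two known facts. The first is a form of Chebyshev's integral inequality.

**Lemma 1.** Let $\mu,\tilde\mu$ be positive continuous probability densities on $[0,\infty)$ with $\mu/\tilde\mu$ strictly increasing. If $f$ is bounded, continuous, nondecreasing and nonconstant, then $\int f\mu>\int f\tilde\mu$.

Indeed, one integrates $(f-f(s_0))(\mu-\tilde\mu)\ge0$, where $s_0$ is the point at which the densities cross.

**Lemma 2** [11, Theorem 2]**.** Let $X\subset\mathbb R^d$ be open, and let $G:X\to X$ be $C^1$ with $\det DG\ne0$ everywhere. The points whose iterates converge to a fixed point at which $DG$ has an eigenvalue of modulus greater than one form a null set.

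## III. Cumulative Cost of Instantaneous Allocation

We first isolate the state that the allocation controls. Write

$$
\rho=|x|=r\sin\sigma,\qquad n=x/\rho=(\cos\chi,\sin\chi),\qquad n_\perp=(-\sin\chi,\cos\chi).
$$

A subscript $0$ denotes a value at $t_0$. Primes denote derivatives with respect to $s=\ln(\rho_0/\rho)$.

**Lemma 3.** The allocations are the inputs $a=-\alpha u$ with $n^\top u=1$, where

$$
\alpha=\frac{\Lambda V^2\sin\sigma}{r},\qquad \Lambda=\frac12+\frac{2N-1}{\cos\sigma(1+\cos\sigma)}\ge N .
$$

The histories of $r$, $\sigma$ and $\alpha$ do not depend on $u$. The variable $s$ increases from $0$ to $\infty$, and

$$
\sigma'=-\Big(1-\frac1\Lambda\Big)\tan\sigma,\qquad x'=-\rho(u+\varpi n_\perp),\qquad \chi'=-n_\perp^\top u-\varpi . \tag{3}
$$

For non-rolling axes, $\varpi=0$. For the LOS axes, $\varpi$ is a smooth function of $(\sigma,\theta_L,\chi,u)$ that is affine in $u$ and vanishes at $\sigma=0$, and $|\theta_L|+\sigma/(N-1)$ is nonincreasing.

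*Proof.* Setting (2) equal to $-1$ gives $n^\top a=-\alpha$.

Let $\mathbf v$ be the unit velocity and $\mathbf d$ the target's relative position, so $\dot{\mathbf d}=-V\mathbf v$. Axes $\mathbf Y,\mathbf Z$ with roll rate $\omega$ satisfy $\dot{\mathbf Y}=-(a_y/V)\mathbf v+\omega\mathbf Z$ and $\dot{\mathbf Z}=-(a_z/V)\mathbf v-\omega\mathbf Y$. Since $x=-(\mathbf d\cdot\mathbf Y,\ \mathbf d\cdot\mathbf Z)$,

$$
\dot x=\frac{r\cos\sigma}{V}\,a-\omega\rho\,n_\perp .
$$

The component along $n$ gives $\dot s=\alpha/(V\tan\sigma)=\Lambda V\cos\sigma/r$. Hence $r'=-r/\Lambda$, and (3) follows with $\varpi=\omega/\dot s$. In particular,

$$
0<\sigma\le\sigma_0e^{-(1-1/N)s}, \tag{4}
$$

and $r\to0$ precisely as $s\to\infty$.

For the LOS axes, differentiating $x$ along (1) gives $\omega=\dot\psi_L\sin\theta_L\cos\sigma+\dot\psi\sin\theta$. Substitute (1), divide by $\dot s$, and use $\sin\psi=\sin\sigma\cos\chi$ and $\tan\theta=\tan\sigma\sin\chi$. The range cancels, and the stated properties of $\varpi$ follow. Finally, $\theta_L'=-\sin\theta/(\Lambda\cos\sigma)$, so $|\theta_L'|\le\tan\sigma/\Lambda\le|\sigma'|/(N-1)$. ∎

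Every allocation therefore faces the same demand $\alpha(t)$. The next lemma describes how this demand is distributed over $s$.

**Lemma 4.** Let $A_k=\int_{t_0}^{T_f}\alpha^k dt$. Then $\mathcal C_k=A_k\int_0^\infty\|u\|^k\mu_k\,ds$, where $\mu_k$ is a probability density with $\mu_k'/\mu_k=-\kappa_k(\sigma)$ and

$$
\kappa_k(\sigma)=\Big(1-\frac1\Lambda\Big)\sec^2\sigma+(k-1)\Big[1-\frac2\Lambda+\Big(1-\frac1\Lambda\Big)\Big(1-\frac1{2\Lambda}\Big)\tan\sigma\Big(\tan\sigma+\tan\frac\sigma2\Big)\Big].
$$

The function $\kappa_k$ is strictly increasing, and

$$
\kappa:=\kappa_k(0)=k-\frac{2k-1}{N}\in(0,k).
$$

Moreover, there is a finite $B=B(N,k,\sigma_0)$, tending to $1$ as $\sigma_0\to0$, such that

$$
B^{-1}\kappa e^{-\kappa s}\le\mu_k(s)\le B\kappa e^{-\kappa s}. \tag{5}
$$

*Proof.* We have $\alpha^kdt=\alpha^{k-1}V\tan\sigma\,ds$. Differentiate this weight logarithmically, using (3), $r'=-r/\Lambda$, and

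$$
\frac{d\ln\Lambda}{d\sigma}=\Big(1-\frac1{2\Lambda}\Big)\Big(\tan\sigma+\tan\frac\sigma2\Big).
$$

This gives $\kappa_k$. It is increasing because $\Lambda>2$ is increasing. By (4), $B=\exp\int_0^\infty(\kappa_k(\sigma)-\kappa)\,ds$ is finite and tends to $1$. Since $\mu_k(s)e^{\kappa s}/\mu_k(0)\in[B^{-1},1]$, normalization gives (5). ∎

By duality, the least value of $\|u\|$ subject to $n^\top u=1$ is the *price*

$$
p(\chi)=1/\|n\|_* .
$$

The minimizers are $u=pg$, where $\|g\|=1$ and $g^\top n=\|n\|_*$. They are non-opposing. Instantaneous allocations exist even for $\ell=1,\infty$, because the resulting differential inclusion is upper semicontinuous and bounded, with compact convex values [12].

Call a direction *neutral* if $\|n\|\,\|n\|_*=1$, that is, if the Euclidean choice $u=n$ is a minimizer. By the equality case of Hölder's inequality, an anisotropic norm has at most eight neutral directions. They are the four axis directions and at most one in each open quadrant.

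Below, "for small $\sigma_0$" means for all sufficiently small $\sigma_0>0$, with $N$, $k$, the norms, $\chi_0$ and $\theta_L(t_0)$ fixed.

**Lemma 5.** For non-rolling axes, the instantaneous allocation has a unique direction history $\bar\chi(s)$, independent of $\sigma_0$, and

$$
(\ln p)'=(\bar\chi')^2 . \tag{6}
$$

The price is constant if and only if $n_0$ is neutral. For the LOS axes, $\int_0^\infty|\varpi|\,ds<\infty$, and $\chi(s)\to\bar\chi(s)$ for each $s$ as $\sigma_0\to0$. For either choice of axes, as $\sigma_0\to0$,

$$
\frac{\mathcal C_k^{\rm I}}{A_k}\to I_k:=\int_0^\infty p(\bar\chi)^k\,\kappa e^{-\kappa s}ds,\qquad \frac{\mathcal C_k^{\rm E}}{A_k}\to\|n_0\|^k . \tag{7}
$$

*Proof.* Put $h(\chi)=\|n\|_*$ and $\tau=g^\top n_\perp$, so that $\chi'=-p\tau-\varpi$. For two directions and a constant $C$ depending only on the norm,

$$
h(\chi_2)\ge g_1^\top n(\chi_2)\ge h(\chi_1)+\tau_1(\chi_2-\chi_1)-C(\chi_2-\chi_1)^2 . \tag{8}
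$$

Adding the symmetric inequality gives $(\tau_1-\tau_2)(\chi_1-\chi_2)\ge-2C(\chi_1-\chi_2)^2$. Since $p$ is positive and Lipschitz and $\tau$ is bounded, there is an $L$ such that

$$
-(p_1\tau_1-p_2\tau_2)(\chi_1-\chi_2)\le L(\chi_1-\chi_2)^2 . \tag{9}
$$

Grönwall's inequality gives uniqueness for $\varpi=0$. It also gives $|\chi(s)-\bar\chi(s)|\le e^{Ls}\int_0^\infty|\varpi|$. By Lemma 3 and (4), this integral is finite and is $O(\sigma_0)$ as $\sigma_0\to0$.

Along a solution, (8) implies $h'=\tau\chi'$ almost everywhere. For $\varpi=0$ this is (6). The price is then constant exactly when $\bar\chi$ is constant. By uniqueness, this happens exactly when $u=n_0$ is a minimizer.

The Euclidean allocation has $\chi'=-\varpi$. Both limits in (7) now follow from (5) and dominated convergence. ∎

Equation (6) says that instantaneous minimization performs gradient *ascent* on its own price. Up to a time change, $x$ follows the gradient flow of $\|\cdot\|_*$, and (6) is an instance of the known monotonicity of Rayleigh quotients along such flows [13]. Our first theorem shows that the effect persists for the LOS axes, without a small-angle assumption.

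**Theorem 1.** Consider the LOS axes and an anisotropic norm with $1<\ell\le2$. For almost every $(\sigma_0,\theta_L(t_0),\chi_0)$ allowed by Assumption 1, the instantaneous allocation satisfies

$$
\lim_{t\to T_f}\frac{\|a\|}{\alpha}=\max_\chi p(\chi).
$$

In particular, if $\ell=2$ and pitch is penalized ($c>1$), then $a_y/a_z\to0$.

*Proof.* Since $q\ge2$, the function $P=\ln p$ is $C^2$, and $\chi'=P_\chi-\varpi$. By Lemma 3, $(\sigma,\theta_L,\chi)$ obeys an autonomous $C^1$ system. Its formulas extend to $\sigma\le0$ and leave

$$
X=\{|\sigma|<\pi/2,\ \ |\theta_L|+|\sigma|/(N-1)<\pi/2,\ \ \chi\in\mathbb R\}
$$

forward invariant.

Along a trajectory, $P$ is bounded and $P'=P_\chi^2-P_\chi\varpi$ is bounded below by an integrable function. Hence $P$ converges. Since $P$ is periodic and is not constant on any interval, $\chi$ converges too. Its limit is a critical point of $P$, because $\varpi\to0$. Also, $\theta_L$ has finite variation. Thus the trajectory tends to an equilibrium $(0,\theta_\infty,\chi_\infty)\in X$. The Jacobian there is triangular, with eigenvalues $-(1-1/N)$, $0$ and $P_{\chi\chi}(\chi_\infty)$.

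With $S=\sin^2\chi$, we have $p^{-q}=c_y^q(1-S)^{q/2}+c_z^qS^{q/2}$. For $q>2$, this is strictly convex in $S$ with an interior minimum. The critical points of $P$ are then its global maxima and the axes, where $P_{\chi\chi}=1$. For $q=2$, they are the two axes. One gives the maximum, and on the other $P_{\chi\chi}=1-\min\{c,1/c\}^2>0$.

Every nonmaximal equilibrium therefore has a positive eigenvalue. Lemma 2, applied to the time-one map, proves the limit. For $\ell=2$ and $c>1$, the maximum is at $\cos\chi=0$, and $a_y/a_z=c^2\cot\chi$. ∎

The penalized channel thus ends up producing the entire command. We next examine its total effort. For non-rolling axes, let

$$
\nu=\frac{V}{r\cos\sigma}=\frac{A_1\mu_1}{\rho},\qquad \frac{\nu'}{\nu}=1-\kappa_1(\sigma).
$$

Then $|a_z|\,dt=\nu|z'|\,ds$, so $\nu$ is the effort needed to remove one unit of offset. Under a non-opposing allocation, $|y|$ and $|z|$ are nonincreasing. Since $\nu\rho=V\tan\sigma\to0$, integration by parts gives

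$$
\mathcal F_y=\nu(0)|y_0|+\int_0^\infty|y|\,\nu'ds,\qquad \mathcal F_z=\nu(0)|z_0|+\int_0^\infty|z|\,\nu'ds. \tag{10}
$$

Let $\sigma_*\in(0,\pi/2)$ solve $\kappa_1(\sigma_*)=1$. Equivalently, $\Lambda\sin^2\sigma_*=1$, or

$$
\cos^3\sigma_*+(4N-1)\cos\sigma_*=4N-2 .
$$

If $\sigma_0\le\sigma_*$, then $\nu'>0$ for $s>0$, so postponing a correction makes it more expensive. By (4), every trajectory eventually has $\sigma\le\sigma_*$.

**Theorem 2.** Let $1<\ell<\infty$, $y_0z_0\ne0$ and $c_1<c_2$. Suppose that the axes are non-rolling and $\sigma_0\le\sigma_*$, or that they are the LOS axes and $\sigma_0$ is small. The instantaneous allocations with weight ratios $c_1,c_2$ satisfy

$$
\mathcal F_z(c_1)<\mathcal F_z(c_2),\qquad \mathcal F_y(c_1)>\mathcal F_y(c_2).
$$

For non-rolling axes, $\ell=2$ and any $\sigma_0>\sigma_*$, this conclusion fails for some $\chi_0,c_1,c_2$.

*Proof.* Start with non-rolling axes, and reflect them so that $y_0,z_0>0$. The minimizer is $u=(\beta/\cos\chi,\ (1-\beta)/\sin\chi)$ with $\beta=(1+c^{-q}\tan^q\chi)^{-1}$. Hence

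$$
\chi'=F_c(\chi):=\beta\tan\chi-(1-\beta)\cot\chi .
$$

The function $F_c$ extends continuously by zero to $\chi=0,\pi/2$. Between these points it is strictly increasing in $c$. By (9), wherever $\chi_1>\chi_2$,

$$
(\chi_1-\chi_2)'\le F_{c_1}(\chi_1)-F_{c_1}(\chi_2)\le L(\chi_1-\chi_2).
$$

Therefore $\chi_1\le\chi_2$ for all $s$, strictly for small $s>0$. Both trajectories have the same $\rho$, so $z_1\le z_2$ and $y_1\ge y_2$. The claim follows from (10).

For the LOS axes, $u$ is continuous in $\chi$. By Lemmas 4 and 5 with $k=1$,

$$
\mathcal F_z/A_1\to\int_0^\infty|u_z(\bar\chi)|\,\kappa e^{-\kappa s}ds,
$$

and likewise for yaw. These limits are given by (10) with $\rho_0=1$ and $\nu=\kappa e^{s/N}$. This $\nu$ is increasing, so the limits satisfy the strict inequalities. Hence so do the efforts for small $\sigma_0$.

Finally, let $\ell=2$ and $\sigma_0>\sigma_*$, so that $\nu'(0)<0$. The non-rolling trajectory satisfies $y/y_0=(z/z_0)^{c^2}\le(\rho/z_0)^{c^2}$. Thus $y/y_0\to e^{-c^2s}$ as $\chi_0\to\pi/2$. Since $|\nu'|=O(e^{s/N})$, dominated convergence gives, for $c\ge1$,

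$$
\mathcal F_y/y_0\to\nu(0)+\int_0^\infty e^{-c^2s}\nu'\,ds .
$$

As $c\to\infty$, the right side equals $\nu(0)+\nu'(0)c^{-2}+o(c^{-2})$. It approaches $\nu(0)$ from below, so the yaw inequality is reversed for some $c_1<c_2$. ∎

For $\ell=1$, the instantaneous allocation uses the channel that is currently most effective. The same identity locates this rule among all non-opposing allocations.

**Theorem 3.** Let the axes be non-rolling, $\ell=1$ and $\sigma_0\le\sigma_*$. For any weights, the instantaneous allocation is the unique *maximizer* of $\mathcal C_1$ among non-opposing allocations. For $c=1$, a minimizer in this class is the opposite rule: remove the smaller of $|y|,|z|$ completely, and then the larger.

*Proof.* Take $y_0,z_0\ge0$. Every non-opposing allocation keeps $x(s)$ on the arc

$$
\Gamma_s=\{|x|=\rho_0e^{-s}\}\cap\big([0,y_0]\times[0,z_0]\big).
$$

By (10), its cost is $\mathcal C_1=\nu(0)\|x_0\|+\int_0^\infty\|x\|\,\nu'ds$, with $\nu'>0$ for $s>0$.

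On a quarter circle, $\|x\|=y/c_y+z/c_z$ increases strictly toward the ray $c_yy=c_zz$. By symmetry, assume $c_yy_0\ge c_zz_0$. Until it meets this ray, the instantaneous allocation uses yaw alone. Hence $z=z_0$, and $x$ is the point of $\Gamma_s$ nearest to the ray. The ray is neutral, so $x$ follows it afterward. Thus $x(s)$ is the unique maximizer of $\|\cdot\|$ on $\Gamma_s$ for every $s$.

Now let $c=1$ and $y_0\ge z_0$. On $\Gamma_s$, the sum $y+z$ is a decreasing function of $\max\{y,z\}$, which is at most $\min\{\rho,y_0\}$. The opposite rule attains this bound for every $s$. ∎

Higher powers of the norm give more weight to the beginning of the trajectory, where instantaneous minimization has its advantage. The following inequality determines when that advantage is too small.

**Lemma 6.** If $x\ne0$ and $f,g$ are subgradients at $x$ of $\|\cdot\|$ and $\|\cdot\|_*$, respectively, then

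$$
f^\top g\le\left(\frac{|x|^2}{\|x\|\,\|x\|_*}\right)^{m-1}.
$$

*Proof.* For $m=1$, use $f^\top g\le\|f\|_*\|g\|=1$. Otherwise, for $i\in\{y,z\}$, put $\xi_i=|x_i|/(c_i\|x\|)$ and $\zeta_i=c_i|x_i|/\|x\|_*$. Then $\sum\xi_i^\ell=\sum\zeta_i^q=1$, and the quotient in the statement is $\sum\xi_i\zeta_i$. If $\ell\le2$, the identity $q-\ell=q(2-\ell)$ and Hölder's inequality give

$$
f^\top g=\sum\xi_i^{\ell-1}\zeta_i^{q-1}=\sum(\xi_i\zeta_i)^{\ell-1}(\zeta_i^q)^{2-\ell}\le\Big(\sum\xi_i\zeta_i\Big)^{\ell-1}.
$$

If $\ell>2$, exchange $(\xi,\ell)$ and $(\zeta,q)$. ∎

**Theorem 4.** Let the norm be anisotropic, with $1\le\ell\le\infty$, and let $k\ge1$.

(a) For non-rolling axes, if $\kappa_k(\sigma_0)\le\min\{k,m\}$, then $\mathcal C_k^{\rm E}<\mathcal C_k^{\rm I}$ for every non-neutral $n_0$. For $k=1$, the hypothesis is $\sigma_0\le\sigma_*$.

(b) For either choice of axes, if

$$
k-\frac{2k-1}{N}\le\min\{\ell,q\}, \tag{11}
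$$

then for every non-neutral $n_0$ we have $\mathcal C_k^{\rm E}<\mathcal C_k^{\rm I}$ for small $\sigma_0$.

(c) For either choice of axes, if (11) fails, there is an open arc of directions, each of which has $\mathcal C_k^{\rm I}<\mathcal C_k^{\rm E}$ for small $\sigma_0$.

*Proof.* Let $j=\min\{k,m\}$, and consider the non-rolling instantaneous trajectory $x'=-\rho pg$. The quotient in Lemma 6 equals $\rho p/\|x\|\le1$. Hence, almost everywhere,

$$
-\|x\|'=\rho p\,f^\top g\le\rho p\,\big(\rho p/\|x\|\big)^{j-1}.
$$

Equivalently, $-(\|x\|^j)'\le j\rho^jp^j$. Integration gives

$$
\|n_0\|^j\le\int_0^\infty p^j\,je^{-js}\,ds. \tag{12}
$$

If $n_0$ is not neutral, $p$ is nondecreasing and nonconstant by Lemma 5.

(a) We have $\kappa_k(\sigma(s))<j$ for $s>0$, so $\mu_ke^{js}$ is strictly increasing. Jensen's inequality, Lemma 1 and (12) give

$$
\frac{\mathcal C_k^{\rm I}}{A_k}=\int p^k\mu_k\ge\Big(\int p^j\mu_k\Big)^{k/j}>\|n_0\|^k=\frac{\mathcal C_k^{\rm E}}{A_k}.
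$$

(b) Condition (11) and $\kappa<k$ imply $\kappa\le j$. Repeat the preceding chain with the density $\kappa e^{-\kappa s}$. If $\kappa<j$, Lemma 1 gives a strict inequality. If $\kappa=j$, then $j<k$, and Jensen's inequality is strict. Thus $I_k>\|n_0\|^k$, and (7) applies.

(c) Now $\kappa>m$. By (7), it suffices to prove $I_k<\|n_0\|^k$ on an arc. Scale the norm and, if necessary, exchange the channels, so that $c_y=1$ and $c_z=\gamma\ge1$. Take $\chi_0=\varepsilon\downarrow0$.

*Case $\ell<2$.* Here $\|n_0\|^k=1+(k/\ell+o(1))(\varepsilon/\gamma)^\ell$. Since $z$ is nonincreasing, $\sin\bar\chi\le\varepsilon e^s$. The price is bounded and is at most $\sec\chi$. Choosing $\ell<b<\min\{2,\kappa\}$, we obtain

$$
p^k\le1+C\sin^2\bar\chi\le1+C\varepsilon^be^{bs}.
$$

Thus $I_k\le1+O(\varepsilon^b)<\|n_0\|^k$.

*Case $\ell=2$.* Put $\lambda=\gamma^2-1>0$. Then $p^{-2}=1+\lambda\sin^2\chi$ and $\bar\chi'=-\lambda p^2\sin\bar\chi\cos\bar\chi$. So $0\le\bar\chi\le\varepsilon$ and $\bar\chi/\varepsilon\to e^{-\lambda s}$. Consequently,

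$$
1-I_k\sim\frac{k\lambda\varepsilon^2}{2}\cdot\frac{\kappa}{\kappa+2\lambda},\qquad 1-\|n_0\|^k\sim\frac{k\lambda\varepsilon^2}{2}\cdot\frac1{1+\lambda}.
$$

The first quantity is larger because $\kappa>2$.

*Case $\ell>2$.* Put $H=-\ln p$. As $\chi\downarrow0$, we have $H\sim(\gamma\chi)^q/q$ and $H_\chi\sim\gamma^q\chi^{q-1}$, with $1\le q<2$. The solution of $\bar\chi'=-H_\chi$ reaches the neutral direction $0$ at $s=O(\varepsilon^{2-q})$ and stays there. Therefore

$$
1-I_k\sim k\kappa\int_0^\infty H\,ds=k\kappa\int_0^\varepsilon\frac{H}{H_\chi}\,d\chi\sim\frac{k\kappa\varepsilon^2}{2q}.
$$

On the other hand, $1-\|n_0\|^k\le1-\cos^k\varepsilon\sim k\varepsilon^2/2$. The claim follows from $\kappa>q$. ∎

The threshold (11) does not involve the weights. They determine the size of the loss, as we show next.

**Theorem 5.** Let $1\le\ell\le\infty$, $k\ge1$ and $\delta=(2k-1)/N$, and let $B$ be as in (5). For non-rolling axes, every $\sigma_0\in(0,\pi/2)$ and every $c\ge3$,

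$$
\frac{c^{\delta}}{6^kB}\le\sup_{n_0}\frac{\mathcal C_k^{\rm I}}{\mathcal C_k^{\rm E}}\le\frac{Bk}{\delta}(2c)^{\delta}. \tag{13}
$$

For the same axes, all weights, all $n_0$ and every allocation with cost $\mathcal C_k$,

$$
\mathcal C_k^{\rm E}\le\frac B\kappa\Big(\frac{k-1}{\delta}\Big)^{k-1}\mathcal C_k,\qquad 0^0:=1. \tag{14}
$$

For the LOS axes, the lower bound in (13) holds for small $\sigma_0$, with $B$ replaced by $2$.

*Proof.* Note that $\delta=k-\kappa$. Scale so that $\rho_0=1$, $c_y=1$ and $c_z=1/c$.

Along the instantaneous trajectory, $\|x\|$ is nonincreasing, so $p\le\|n\|\le e^s\|n_0\|$. Also, $\|n\|\le\sqrt2\,c\le2c\|n_0\|$. By (5), the ratio in (13) is at most

$$
B\int_0^\infty\min\{e^s,2c\}^k\,\kappa e^{-\kappa s}ds\le\frac{Bk}{\delta}(2c)^\delta .
$$

For the lower bound, take $z_0=2/c$ and $y_0>0$. Then $\|n_0\|\le3$ and $y_0>z_0/c$. While $y>z/c$, every minimizer has $c|u_z|\le|u_y|$, and hence $z\ge z_0-y_0/c\ge1/c$. Since $z\le\rho=e^{-s}$, the trajectory meets $y=z/c$ at some $s_1\le\ln c$. There $\|x\|_*\le2z/c$, so $p\ge c/2$. By (6), this bound persists. Thus

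$$
I_k/\|n_0\|^k\ge c^{-\kappa}(c/6)^k=6^{-k}c^\delta .
$$

Now use (5) for non-rolling axes and (7) for the LOS axes.

For (14), every allocation brings $x$ to zero, so $\|n_0\|\le\int\|x'\|\,ds=\int e^{-s}\|u\|\,ds$. Hölder's inequality gives

$$
\|n_0\|^k\le\Big(\frac{k-1}{\delta}\Big)^{k-1}\int_0^\infty\|u\|^ke^{-\kappa s}ds .
$$

Combining this with (5) and $\mathcal C_k^{\rm E}=A_k\|n_0\|^k$ completes the proof. ∎

For non-rolling axes, (13) and (14) show that the worst-case ratio of the instantaneous cost to the true optimum is $\Theta(c^{(2k-1)/N})$, uniformly in $\ell$. For $k=2$ and $N=3$, the factor in (14) tends to $1$ as $\sigma_0\to0$. This agrees with the classical energy optimality of proportional navigation with gain three [14].

## IV. Examples

We illustrate the results by evaluating the formulas above. No simulations are used.

For $N=3$, one finds $\sigma_*\approx31.5^\circ$ and $\kappa_2(34^\circ)<2$. With non-rolling axes, Theorem 4(a) therefore covers every weighted quadratic cost up to a lead angle of $34^\circ$.

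Condition (11) always holds for $k=1$. For $k=2$, it reads as follows.

| $\ell$ | $1$ or $\infty$ | $5/4$ or $5$ | $3/2$ or $3$ | $2$ |
|---|---|---|---|---|
| Condition (11) | $N\le3$ | $N\le4$ | $N\le6$ | every $N$ |

Next, take $N=3$, $\ell=2$, $c_y=1$ and $c_z=1/c$, with either choice of axes, and let $\sigma_0\to0$. With $\rho_0=1$ and $y_0,z_0>0$, the limiting instantaneous path is $y=y_0\tau^{c^2}$, $z=z_0\tau$, for $0<\tau\le1$. The normalized pitch effort is

$$
\mathcal F_z/A_1\to\tfrac23\int_0^{z_0}\rho^{-1/3}dz .
$$

This equals $z_0$ for $c=1$ and tends to $z_0^{2/3}$ as $c\to\infty$. For $z_0=1/8$, a very heavy penalty on pitch nearly doubles the pitch effort.

On the same path,

$$
I_2=\int_0^1p^2\,d\rho=c^2\int_0^1\frac{\rho}{\tau}\,d\tau\ge c^2z_0,\qquad \|n_0\|^2=y_0^2+c^2z_0^2 .
$$

For $c>1$ and $z_0=1/c$, the ratio exceeds $c/2$. With $c=10$, the weighted pseudoinverse thus spends more than five times the weighted energy of the allocation that ignores the weights.

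## V. Conclusions

After time-to-go consensus, the allocation cannot change the scalar demand. It changes the direction in which that demand must be met, and instantaneous minimization drives this direction toward higher prices. For small lead angles, this reverses the effect of the weights and, exactly under (11), makes the Euclidean allocation cheaper in the designer's own norm from every non-neutral direction.

The explicit angle ranges, Theorem 3 and the upper bounds of Theorem 5 are proved for non-rolling axes. For the LOS axes, Theorem 1 needs no small-angle assumption, but the angle thresholds in the cost comparisons are neither explicit nor uniform. The consensus transient, time-to-go uncertainty and saturation remain to be studied.
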